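\documentclass[10pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\nul}{\operatorname{null}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\tp}{\mathsf{t}}
\newcommand{\Ph}{\bm{\Phi}}
\newcommand{\Ps}{\bm{\Psi}}
\newcommand{\Desc}{\mathcal{D}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
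\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\snorm}[1]{\Vert #1\Vert_{\mathrm{sort}}}
\newcommand{\dnorm}[1]{\Vert #1\Vert_{\mathrm{sort}}^{*}}

\title[The exact oversampling factor]{The exact oversampling factor for convex recovery\\
from measurements with i.i.d.\ subgaussian entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A convex program recovers a fixed signal from standard Gaussian measurements once their number passes the statistical dimension $\delta$ of a descent cone. The general bounds for subgaussian measurements are larger by an unspecified factor. This paper computes the best possible factor $\kappa$, in the limit of large $\delta$, when the matrix entries are independent copies of a fixed, standardized, subgaussian variable. The answer is a variational formula involving the cumulant generating function. An example built from the sorted $\ell_1$ norm, in very high ambient dimension, shows that recovery can fail with $(1-\eps)\kappa\delta$ measurements. Conversely, $(1+\eps)\kappa\delta$ measurements give stable recovery with high probability for any convex regularizer in any ambient dimension. The factor $\kappa$ always lies within a factor of four of the variance proxy of an entry, and we characterize the distributions for which $\kappa=1$. For sparse random signs, this happens exactly when the density is at least $1/3$.
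\end{abstract}

\maketitle

\section{Motivation}

Gaussian measurements are the benchmark for convex signal recovery, but matrices with discrete or sparse entries are cheaper to store and to apply. How many extra measurements can this substitution cost?

The benchmark itself is well understood. The number of standard Gaussian measurements needed to recover a fixed signal is, to leading order, the statistical dimension $\delta$ of a descent cone~\cite{Gor88,CRPW12,ALMT14}. Subgaussian measurements require at most a constant multiple of this number~\cite{MPT07}. In his chapter on the bowling scheme, Tropp~\cite[Cor.~6.4]{Tro15} obtains the multiple $C'\rho^6$, where $\rho$ is the eccentricity of the distribution. He observes that the Gaussian case certifies the order of this bound, and he leaves the constant and the dependence on $\rho$ undetermined.

One of his examples is a matrix with independent, identically distributed entries. In that case, universality suggests that the correct multiple might be one. Indeed, Oymak \& Tropp~\cite{OT18} locate the threshold at $\delta+o(d)$, where $d$ is the ambient dimension. But this statement does not determine the multiple when $\delta$ is far smaller than $d$, which is the regime of highly structured signals.

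This paper determines the worst-case multiple for every subgaussian entry distribution. We call it the \emph{oversampling factor}. It can be larger than one, even for bounded entries, and it is at most $\rho^2$. The lower bound comes from a single family of norms that is extremal for all entry distributions. The matching upper bound comes from intersecting the cone with the null spaces of successive blocks of rows and estimating how fast the statistical dimension falls.

\subsection{Roadmap}

Section~\ref{sec:setup} recalls the geometry of convex recovery. Section~\ref{sec:main} defines the oversampling factor, states the main theorem, and compares it with earlier work. Section~\ref{sec:example} constructs the extremal example. Sections~\ref{sec:block} and~\ref{sec:upper} prove that no convex cone is worse. In Section~\ref{sec:evaluate}, we estimate the oversampling factor in general and evaluate it for some standard ensembles.

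\section{Convex recovery and conic geometry}\label{sec:setup}

We follow the notation of~\cite{Tro15}. The symbol $\norm{\cdot}$ is the Euclidean norm, $\norm{V}_p$ is the $L_p$ norm of a random variable, $[a]_+:=\max\{a,0\}$, and $\bm g$ is a standard Gaussian vector, independent of everything else.

\subsection{The recovery problem}

We observe $\bm y=\Ph\bm x^\natural+\bm e$, where $\Ph$ is an $m\times d$ matrix and $\norm{\bm e}\le\eta$. Given a proper convex function $f$, finite at $\bm x^\natural$, we estimate the signal by solving
\begin{equation}\label{eq:program}
\text{minimize}\quad f(\bm x)\quad\text{subject to}\quad\norm{\Ph\bm x-\bm y}\le\eta.
\end{equation}
The \emph{descent cone} $\Desc(f,\bm x^\natural)$ is the convex cone of vectors $\bm u$ with $f(\bm x^\natural+t\bm u)\le f(\bm x^\natural)$ for some $t>0$. The \emph{minimum conic singular value} of $\Ph$ on a cone $K$ is
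\[
\lambda_{\min}(\Ph;K):=\inf\{\norm{\Ph\bm u}:\bm u\in K,\ \norm{\bm u}=1\}.
\]

\begin{fact}[Deterministic error bound {\cite[Prop.~2.6]{Tro15}}]\label{fact:error}
Every solution $\widehat{\bm x}$ of~\eqref{eq:program} satisfies
$\norm{\widehat{\bm x}-\bm x^\natural}\le2\eta/\lambda_{\min}(\Ph;\Desc(f,\bm x^\natural))$.
\end{fact}

\subsection{The size of a cone}

The \emph{conic Gaussian width} of a cone and the \emph{statistical dimension} of a convex cone are
\[
w(K):=\E\sup_{\bm u\in K,\ \norm{\bm u}=1}\ip{\bm g}{\bm u}
\quad\text{and}\quad
\delta(K):=\E\Big(\sup_{\bm u\in K,\ \norm{\bm u}\le1}\ip{\bm g}{\bm u}\Big)^2.
\]
For a nonzero convex cone, $w^2(K)\le\delta(K)\le w^2(K)+1$; see~\cite[Prop.~10.2]{ALMT14}. Neither $\delta$ nor $\lambda_{\min}$ changes when we replace $K$ by its closure. If $K$ is closed and $\Pi$ is the metric projection onto $K$, then the supremum in the definition of $\delta(K)$ equals $\norm{\Pi\bm g}$.

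\subsection{Variance bounds}

We use two standard inequalities. The Gaussian Poincar\'e inequality~\cite[Thm.~3.20]{BLM13} implies that an $L$-Lipschitz function of $\bm g$ has variance at most $L^2$. The convex Poincar\'e inequality~\cite[Thm.~3.17]{BLM13} states that
\begin{equation}\label{eq:poincare}
\Var H(\bm z)\le4B^2\,\E\norm{\nabla H(\bm z)}^2
\end{equation}
when $H$ is convex and differentiable and the entries of $\bm z$ are independent with values in $[-B,B]$.

\section{The oversampling factor of a distribution}\label{sec:main}

\subsection{Measurements with independent entries}\label{sec:model}

Fix a real random variable $X$ with cumulant generating function $\Lambda(\theta):=\log\E\e^{\theta X}$. We make two assumptions.
\begin{itemize}
\item \textbf{[Standardization]} $\E X=0$ and $\E X^2=1$.
\item \textbf{[Subgaussian tails]} The \emph{variance proxy} $\sigma^2:=\sup_{\theta\ne0}2\Lambda(\theta)/\theta^2$ is finite.
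\end{itemize}
From now on, the entries of $\Ph$ are independent copies of $X$. Note that $\Lambda$ is convex and nonnegative, with $\Lambda(0)=0$.

A \emph{marginal} is a random variable $A=a_1X_1+\dots+a_kX_k$, where the $X_j$ are independent copies of $X$ and $\bm a$ is a unit vector of any finite length $k$. Every marginal satisfies
\begin{equation}\label{eq:marginal}
\E A^2=1,\qquad\E A^4\le\max\{3,\E X^4\},\qquad\Prob\{|A|\ge t\}\le2\e^{-t^2/(2\sigma^2)}.
\end{equation}
Let $\alpha$ be the infimum of $\E|A|$ over all marginals. H\"older's inequality gives $\max\{3,\E X^4\}^{-1/2}\le\alpha\le1$. Thus the rows of $\Ph$ meet the conditions of~\cite[Sec.~6.1]{Tro15} in every dimension, with eccentricity $\rho:=\sigma/\alpha$. According to~\cite[Thm.~6.3]{Tro15}, any cone $K$ then satisfies
$\lambda_{\min}(\Ph;K)\ge c\alpha\rho^{-2}\sqrt m-C\sigma w(K)-\alpha t$
with probability at least $1-\e^{-ct^2}$, for absolute constants $c$ and $C$. We only need the following consequence.

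\begin{fact}[Small cones]\label{fact:small}
There is a number $c_X>0$, depending only on the law of $X$, with this property. If a cone $K$, convex or not, has $w(K)\le c_X\sqrt m$, then
$\lambda_{\min}(\Ph;K)\ge c_X\sqrt m$ with probability at least $1-\e^{-c_Xm}$.
\end{fact}

\subsection{A variational formula}

\begin{definition}[Oversampling factor]\label{def:kappa}
For a square-integrable random variable $V$ and a marginal $A$, define
\[
\tau^2(V):=\sup_{\theta\ne0}\frac{2\,\E\Lambda(\theta V)}{\theta^2}
\quad\text{and}\quad
\tau_*(A):=\sup\big\{\E[AV]:\tau(V)\le1\big\}.
\]
In the second supremum, $V$ ranges over measurable functions of $A$. The \emph{oversampling factor} of $X$ is
\[
\kappa=\kappa(X):=\sup\big\{\tau_*(A)^{-2}:A\text{ is a marginal}\big\}.
\]
\end{definition}

Here is a way to read the formula. A dual certificate for~\eqref{eq:program} is a combination $\Ph^\tp\bm v$ of the rows. Think of $V$ as the empirical distribution of the multipliers $v_i$. Then $\E[AV]$ measures how well the certificate correlates with a given direction, while $\tau(V)$ measures the tails of its entries.

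Fatou's lemma, applied as $\theta\to0$, and the definition of $\sigma$ show that
\begin{equation}\label{eq:tau-l2}
\norm{V}_2\le\tau(V)\le\sigma\norm{V}_2,
\quad\text{and so}\quad
\frac1\sigma\le\frac1{\tau(A)}\le\tau_*(A)\le1.
\end{equation}
In particular, $1\le\kappa\le\sigma^2$. Since $\tau$ is homogeneous, we also have
\begin{equation}\label{eq:tau-quadratic}
\tau_*(A)^2=\sup_V\big\{2\,\E[AV]-\tau^2(V)\big\}.
\end{equation}

\subsection{The main result}

\begin{theorem}[The worst-case threshold for convex recovery]\label{thm:main}
Let $X$ satisfy the conditions of Section~\ref{sec:model}, and let $\Ph$ be an $m\times d$ matrix whose entries are independent copies of $X$. Fix $\eps\in(0,1)$.
\begin{enumerate}
\item[(a)] \textup{\textbf{[Failure]}} For every sufficiently large $m$, there exist a dimension $d$, a norm $f$ on $\R^d$, and a signal $\bm x^\natural\in\R^d$ such that
\[
\kappa\cdot\delta\big(\Desc(f,\bm x^\natural)\big)\le(1+\eps)\,m,
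\]
and yet, with probability at least $1-\eps$, the signal $\bm x^\natural$ is not a solution of~\eqref{eq:program} with $\bm e=\bm 0$ and $\eta=0$.

\item[(b)] \textup{\textbf{[Success]}} There are constants $c,C>0$, depending only on $\eps$ and the law of $X$, such that, for all $m$ and $d$ and each convex cone $K\subset\R^d$,
\[
\kappa\cdot\delta(K)\le(1-\eps)\,m
\quad\text{implies}\quad
\Prob\big\{\lambda_{\min}(\Ph;K)\ge c\sqrt m\big\}\ge1-C\e^{-cm}.
\]
\end{enumerate}
\end{theorem}

We prove part (a) in Section~\ref{sec:example} and part (b) in Section~\ref{sec:upper}. Fact~\ref{fact:error} converts part (b) into an error bound.

\begin{corollary}[Recovery from independent entries]\label{cor:recovery}
In the setting of Theorem~\ref{thm:main}, fix a proper convex function $f$ and a signal $\bm x^\natural$ with $\kappa\cdot\delta(\Desc(f,\bm x^\natural))\le(1-\eps)m$. With probability at least $1-C\e^{-cm}$, whenever $\norm{\bm e}\le\eta$, every solution of~\eqref{eq:program} satisfies
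$\norm{\widehat{\bm x}-\bm x^\natural}\le2\eta/(c\sqrt m)$.
\end{corollary}

For this model, then, the multiple $C'\rho^6$ in~\cite{Tro15} can be replaced by any number larger than $\kappa$ and by no number smaller than $\kappa$. Section~\ref{sec:evaluate} shows that $\sigma^2/4\le\kappa\le\sigma^2$ for every entry distribution. Thus the variance proxy sets the cost, and the nondegeneracy parameter $\alpha$ plays no separate role.

The theorem concerns the leading term for a fixed entry distribution. We do not quantify the constants $c$ and $C$, or the ambient dimension in part (a), which we take very large compared with $m$.

\subsection{Related work}

For independent isotropic rows with subgaussian constant $L$, Liaw et al.~\cite{LMPV17} obtain a multiple of order $L^4$, and Jeong et al.~\cite{JLPY22} reduce it to order $L^2\log L$. These results allow dependent entries and nonconvex cones, but they contain unspecified constants. Explicit constants are known for particular problems, such as $\ell_1$ minimization with random signs~\cite{CR13}. The universality theorems~\cite{BLM15,OT18} give the exact threshold when $\delta$ is proportional to $d$. Theorem~\ref{thm:main}(a) shows that their conclusion cannot extend to all cones when $\kappa>1$. For heavy-tailed rows, a small-ball condition alone does not yield any bound in terms of the Gaussian width~\cite{FXZT26,Zhao26}. We are not aware of an earlier determination of the worst-case constant as a function of the entry distribution.

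\section{An extremal regularizer}\label{sec:example}

In this section, we prove Theorem~\ref{thm:main}(a). The signal occupies a few coordinates, and a large number of other columns combine to imitate its measurements at a lower cost. Lecu\'e \& Mendelson~\cite{LM14} use this mechanism to defeat $\ell_1$ minimization with heavy-tailed entries. The role of the cumulant generating function in the convex hull of many random points goes back to Dyer, F\"uredi \& McDiarmid~\cite{DFM92}. We need a norm that detects an excess over the Gaussian tail at whatever scale it occurs.

\subsection{The sorted \texorpdfstring{$\ell_1$}{l1} norm}

For $\bm z\in\R^N$, let $|z|_{(1)}\ge\dots\ge|z|_{(N)}$ be the magnitudes of the entries, and let $T_k(\bm z)$ be the sum of the $k$ largest. Define
\[
\snorm{\bm z}:=\sum_{j=1}^N\mu_j\,|z|_{(j)}
\quad\text{where}\quad\mu_j:=\E|g|_{(j)}.
\]
This is the SLOPE penalty of Bogdan et al.~\cite{BBSSC15}, with Gaussian order statistics as weights. Summation by parts gives the familiar formula for the dual norm:
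\begin{equation}\label{eq:dual-norm}
\dnorm{\bm z}=\max_{1\le k\le N}\frac{T_k(\bm z)}{M_k}
\quad\text{where}\quad M_k:=\mu_1+\dots+\mu_k=\E T_k(\bm g).
\end{equation}

\begin{proposition}[Two properties of the dual norm]\label{prop:sorted}
We have $\limsup_{N\to\infty}\E(\dnorm{\bm g})^2\le1$. Furthermore,
\begin{equation}\label{eq:cosh}
\dnorm{\bm z}\le1\quad\text{implies}\quad
\frac1N\sum_{j=1}^N\cosh(\theta z_j)\le\e^{\theta^2/2}\quad\text{for all $\theta\in\R$.}
\end{equation}
\end{proposition}

\noindent
Estimates like the first one are standard in the analysis of SLOPE; for instance, see~\cite{SC16}.

\begin{proof}
Select the largest magnitude from each of $k$ disjoint groups of $\lfloor N/k\rfloor$ coordinates to see that $M_k\ge c_0k\sqrt{\log(\e N/k)}$, where $c_0$ is an absolute constant. The function $T_k$ is $\sqrt k$-Lipschitz, so Gaussian concentration gives $\Prob\{T_k(\bm g)\ge(1+r)M_k\}\le\exp(-r^2M_k^2/(2k))$. Integrate this tail bound and sum over $k$:
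\[
\E\big[\dnorm{\bm g}-1\big]_+^4\le\sum_{k=1}^N\frac{8k^2}{M_k^4}
\le\frac8{c_0^4}\sum_{k=1}^N\frac1{k^2\log^2(\e N/k)}.
\]
The right-hand side tends to zero by dominated convergence, which proves the first claim.

If $\dnorm{\bm z}\le1$, then~\eqref{eq:dual-norm} says that $(|z_j|)$ is weakly majorized by $(\mu_j)$. Sums of increasing convex functions respect this order~\cite[Prop.~4.B.2]{MOA11}. Together with Jensen's inequality, this gives
\[
\sum_j\cosh(\theta z_j)\le\sum_j\cosh(\theta\mu_j)\le\sum_j\E\cosh(\theta|g|_{(j)})=N\e^{\theta^2/2}.\qedhere
\]
\end{proof}

\subsection{The cost of imitating a vector}

Introduce the set and the support function
\[
\mathcal C_m:=\Big\{\bm v\in\R^m:\E\cosh\Big(\theta\sum_{i=1}^mv_iX_i\Big)\le\e^{\theta^2/2}\text{ for all $\theta$}\Big\}
\quad\text{and}\quad
h_m(\bm b):=\max_{\bm v\in\mathcal C_m}\ip{\bm v}{\bm b}.
\]
The set $\mathcal C_m$ is closed. Letting $\theta\to0$, we see that it lies in the Euclidean unit ball.

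\begin{proposition}[Many columns]\label{prop:imitate}
Fix $m$. Let $\Ps_N$ consist of the first $N$ columns of an array with $m$ rows whose entries are independent copies of $X$. Almost surely, for every $\bm b\in\R^m$,
\[
\limsup_{N\to\infty}\ \min\{\snorm{\bm z}:\Ps_N\bm z=\bm b\}\le h_m(\bm b).
\]
\end{proposition}

\begin{proof}
Write $\bm\psi_j$ for the columns, and put $G_N(\bm v):=N^{-1}\sum_{j\le N}\cosh\ip{\bm v}{\bm\psi_j}$. By the strong law, almost surely, $N^{-1}\Ps_N\Ps_N^\tp\to\mathbf I$ and $G_N(\bm v)\to G(\bm v):=\E\cosh\ip{\bm v}{\bm\psi_1}$ at each rational point. These functions are convex, so the convergence is uniform on compact sets~\cite[Thm.~10.8]{Roc70}.

For large $N$, the matrix $\Ps_N$ has full row rank. By duality, the minimum in the statement equals $\ip{\bm v_N}{\bm b}$ for some $\bm v_N$ with $\dnorm{\Ps_N^\tp\bm v_N}\le1$. According to~\eqref{eq:cosh}, we have $G_N(\theta\bm v_N)\le\e^{\theta^2/2}$ for all $\theta$. Letting $\theta\to0$ gives $\norm{\Ps_N^\tp\bm v_N}^2\le N$, so the sequence $(\bm v_N)$ is bounded. Each limit point $\bm v$ satisfies $G(\theta\bm v)\le\e^{\theta^2/2}$ for all $\theta$, so it belongs to $\mathcal C_m$.
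\end{proof}

Next, we bound this cost when $\bm b$ contains the measurements of a fixed unit vector.

\begin{proposition}[The cost of a marginal]\label{prop:cost}
Let $A$ be a marginal, and let the entries of $\bm b\in\R^m$ be independent copies of $A$. For each $\xi>0$,
\[
\Prob\big\{h_m(\bm b)\le(1+\xi)\,\tau_*(A)\sqrt m\big\}\to1\quad\text{as $m\to\infty$.}
\]
\end{proposition}

\begin{proof}
Let $\bm v\in\mathcal C_m$ be a measurable choice of maximizer for $h_m(\bm b)$. Draw an index $I$ uniformly from $\{1,\dots,m\}$, independently of $\bm b$. The variable $b_I$ has the law of $A$. Define a function $\nu_m$ by $\nu_m(b_I):=\E[\sqrt m\,v_I\mid b_I]$. Then
\[
\E[A\,\nu_m(A)]=\frac{\E h_m(\bm b)}{\sqrt m}\quad\text{and}\quad\norm{\nu_m(A)}_2\le1.
\]
Since $\e^x\le2\cosh x$, membership in $\mathcal C_m$ implies $\sum_i\Lambda(\theta v_i)\le\theta^2/2+\log2$ for all $\theta$. By Jensen's inequality,
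\[
\E\Lambda(\theta\nu_m(A))\le\frac1m\,\E\sum_{i=1}^m\Lambda(\theta\sqrt m\,v_i)\le\frac{\theta^2}2+\frac{\log2}m.
\]
The functional $V\mapsto\E\Lambda(\theta V)$ is convex and, by Fatou's lemma, lower semicontinuous on $L_2$. It is therefore weakly lower semicontinuous. Hence every weak limit point $V$ of the bounded sequence $(\nu_m(A))$ has $\tau(V)\le1$. We conclude that
\[
\limsup_{m\to\infty}\ \E h_m(\bm b)/\sqrt m\le\tau_*(A).
\]
If we replace $b_i$ with an independent copy $b_i'$, then $h_m(\bm b)$ decreases by at most $|v_i|\,|b_i-b_i'|$. Since $\norm{\bm v}\le1$, the Efron--Stein inequality~\cite[Thm.~3.1]{BLM13} yields
\[
\Var h_m(\bm b)\le\E\max_i(b_i-b_i')^2\le\big(m\,\E(b_1-b_1')^4\big)^{1/2}=O(\sqrt m).
\]
Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

Choose $\xi>0$ with $(1+\xi)^8\le1+\eps/2$. Select a unit vector $\bm a\in\R^k$ whose marginal $A$ satisfies $\kappa\,\tau_*(A)^2\le1+\xi$. On $\R^k\times\R^N$, consider the norm and the signal
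\begin{equation}\label{eq:extremal}
f(\bm x,\bm z):=\omega\norm{\bm x}+\snorm{\bm z}
\quad\text{and}\quad\bm x^\natural:=(\bm a,\bm 0),
\quad\text{where}\quad\omega:=(1+\xi)^3\,\tau_*(A)\sqrt m.
\end{equation}
Partition $\Ph=[\Ph_0\ \ \Ps_N]$ accordingly. First take $m$ large, and then take $N$ large. Propositions~\ref{prop:imitate} and~\ref{prop:cost} show that, with probability at least $1-\eps$, there is a vector $\bm z$ with
\[
\Ps_N\bm z=\Ph_0\bm a\quad\text{and}\quad
\snorm{\bm z}\le(1+\xi)^2\,\tau_*(A)\sqrt m<\omega=f(\bm x^\natural).
\]
The point $(\bm 0,\bm z)$ is feasible and has a smaller objective value than $\bm x^\natural$, so recovery fails.

To bound the statistical dimension, we use polarity as in~\cite[Sec.~4]{Tro15}. The subdifferential of $f$ at $\bm x^\natural$ consists of the pairs $(\omega\bm a,\bm z)$ with $\dnorm{\bm z}\le1$. Write $\bm g=(\bm g_1,\bm g_2)$. The vector $\bm p:=(\dnorm{\bm g_2}\,\omega\bm a,\ \bm g_2)$ is a nonnegative multiple of a subgradient. Thus $\ip{\bm g}{\bm u}\le\ip{\bm g-\bm p}{\bm u}\le\norm{\bm g-\bm p}$ for each descent direction $\bm u$ in the unit ball. For large $N$, Proposition~\ref{prop:sorted} gives
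\[
\delta\big(\Desc(f,\bm x^\natural)\big)\le\E\norm{\bm g-\bm p}^2
=k+\omega^2\,\E(\dnorm{\bm g_2})^2\le k+(1+\xi)\,\omega^2.
\]
Therefore $\kappa\cdot\delta(\Desc(f,\bm x^\natural))\le\kappa k+(1+\xi)^8m$. The length $k$ does not depend on $m$, so this quantity is at most $(1+\eps)m$ when $m$ is large. \qed

\section{Slicing a cone with a block of measurements}\label{sec:block}

We turn to the upper bound. The goal of this section is to show that a block of $n$ rows lowers the statistical dimension of any large convex cone by at least about $n/\kappa$.

\begin{proposition}[The effect of one block]\label{prop:block}
For each $\eps\in(0,1)$, there are an integer $n$ and positive numbers $\delta_0$ and $\lambda$, depending only on $\eps$ and the law of $X$, with the following property. If $K\subset\R^d$ is a closed convex cone with $\delta(K)\ge\delta_0$, and if $\Ph$ has $n$ rows, then
\[
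\E\exp\big(\lambda\,\delta(K\cap\nul\Ph)\big)\le\exp\big(\lambda\,[\delta(K)-(1-\eps)n/\kappa]\big).
\]
\end{proposition}

The strategy of following a potential while rows arrive is familiar from the barrier method~\cite{BSS12,SV13}, and the use of fresh batches recalls the golfing scheme~\cite{Gro11}. Grouping the measurements is also suggested, for another purpose, in~\cite[Sec.~5.4]{Tro15}. Here, grouping is what produces the average $\E\Lambda(\theta V)$ in Definition~\ref{def:kappa}. We need two preparations before the proof, which begins in Section~\ref{sec:block-proof}.

\subsection{A small subgaussian perturbation of a Gaussian vector}

\begin{proposition}[Convex comparison for small perturbations]\label{prop:convex}
Suppose that $\E\e^{\theta Y}\le\e^{a^2\theta^2/2}$ for all $\theta\in\R$, and let $b>a\ge0$. There is a number $t_0>0$, depending only on $a$, $b$, and the law of $Y$, such that
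\[
\E F(\bm g+t\bm Y)\le\E F\big(\sqrt{1+b^2t^2}\,\bm g\big)\quad\text{for $0<t\le t_0$.}
\]
Here $d$ is arbitrary, $F:\R^d\to[0,\infty)$ is any convex function, and the entries of $\bm Y$ are independent copies of $Y$.
\end{proposition}

\noindent
Van Handel~\cite{vH25} proves that every subgaussian vector is dominated in convex order by a constant multiple of a Gaussian. In general, that constant exceeds one even for scalars~\cite{DP26,Zhang26}. The Gaussian background in Proposition~\ref{prop:convex} removes the loss.

\begin{proof}
By exchanging one coordinate at a time, we reduce to $d=1$. The hypothesis implies $\E Y=0$ and $\E Y^2\le a^2$. Put $\psi(x):=\E[g-x]_+$, and let $g'$ be another standard normal variable. For centered scalar variables, convex order can be tested on the functions $[\,\cdot-x]_+$; see~\cite[Thm.~3.A.1]{SS07}. So it suffices to prove
\begin{equation}\label{eq:stoploss}
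\E\psi(x-tY)\le\E\psi(x-tbg')\quad\text{for all $x\in\R$.}
\end{equation}
Since $\psi(-x)=\psi(x)+x$ and the hypothesis also holds for $-Y$, we may assume $x\ge0$.

Let $\varphi$ be the standard normal density. Then
\[
\psi(x)=\int_0^\infty y\,\varphi(x+y)\,\mathrm dy=\varphi(x)\int_0^\infty y\,\e^{-xy-y^2/2}\,\mathrm dy.
\]
The first formula exhibits $\psi$ as a convolution of log-concave functions, so $\psi$ is log-concave. The last integral is decreasing and log-convex in $x$. Hence $-1\le(\log\psi)''\le0$, and $r:=-(\log\psi)'(x)\ge x$. It follows that
\[
\psi(x)\,\e^{ry-y^2/2}\le\psi(x-y)\le\psi(x)\,\e^{ry}\quad\text{for all $y\in\R$.}
\]
Take expectations, evaluate the Gaussian integral, and use $\log(1+t^2b^2)\le t^2b^2$ to obtain
\[
\frac{\E\psi(x-tY)}{\psi(x)}\le\exp\Big(\frac{t^2a^2r^2}2\Big)
\quad\text{and}\quad
\frac{\E\psi(x-tbg')}{\psi(x)}\ge\exp\Big(\frac{t^2b^2}2\Big[\frac{r^2}{1+t^2b^2}-1\Big]\Big).
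\]
When $t$ is small enough that $b^2/(1+t^2b^2)\ge(a^2+b^2)/2$, these bounds give~\eqref{eq:stoploss} for all $x\ge x_0:=b\sqrt{2/(b^2-a^2)}$.

For $0\le x\le x_0$, we use Taylor's theorem. Since $\psi''=\varphi$ and $|\psi'''|\le1$,
\[
\E\psi(x-tbg')-\E\psi(x-tY)\ge\frac{t^2}2(b^2-a^2)\,\varphi(x_0)-\frac{t^3}6\big(\E|Y|^3+b^3\,\E|g'|^3\big).
\]
The right-hand side is positive for small $t$.
\end{proof}

\subsection{A finite list of multipliers}

For $\bm s\in\R^n$, let $\mathcal O(\bm s)$ be the set of vectors obtained by permuting its entries, and write
\[
q(\bm s):=\sup_{\theta\ne0}\ \frac2{\theta^2}\sum_{i=1}^n\Lambda(\theta s_i).
\]
Thus $q(\bm s)$ is the variance proxy of each entry of $\Ph^\tp\bm s$. For a matrix $\Ph$ with $n$ rows, define the deterministic function
\begin{equation}\label{eq:J}
J_{\bm s}(\bm u):=2\,\E\max_{\bm v\in\mathcal O(\bm s)}\ip{\bm v}{\Ph\bm u}-q(\bm s)
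\quad\text{for $\bm u\in\R^d$.}
\end{equation}

\begin{proposition}[Discretizing the variational formula]\label{prop:list}
For each $\xi>0$, there are an integer $n$ and a finite set $\mathcal S\subset\R^n$ such that
\[
\max_{\bm s\in\mathcal S}J_{\bm s}(\bm u)\ge n(\kappa^{-1}-\xi)
\quad\text{for every $d$ and every unit vector $\bm u\in\R^d$.}
\]
\end{proposition}

\begin{proof}
The entries $A_1,\dots,A_n$ of $\Ph\bm u$ are independent copies of a marginal $A$. By~\eqref{eq:tau-quadratic}, some function $V_0$ of $A$ satisfies
\[
2\,\E[AV_0]-\tau^2(V_0)\ge\max\{0,\ \kappa^{-1}-\xi/3\}.
\]
In view of~\eqref{eq:tau-l2}, this forces $\norm{V_0}_2\le2$.

For an integer $M$, let $Z$ be the set of multiples of $1/M$ in $[-M,M]$. Round $V_0$ toward zero to a point of $Z$, and call the result $V=\nu(A)$. Since $\Lambda$ is monotone on each side of the origin, $\tau(V)\le\tau(V_0)$. The inequalities of H\"older and Markov give
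\[
\E|A(V_0-V)|\le M^{-1}+\E\big[|AV_0|\,\ind\{|V_0|>M\}\big]\le M^{-1}+2\norm{A}_4\sqrt{2/M}.
\]
By~\eqref{eq:marginal}, we can choose $M$, independently of $\bm u$, so that
\begin{equation}\label{eq:rounded}
2\,\E[AV]-\tau^2(V)\ge\kappa^{-1}-2\xi/3.
\end{equation}

Put $p_z:=\Prob\{V=z\}$. Let $\bm s\in Z^n$ have $\lfloor np_z\rfloor$ entries equal to $z$ for each nonzero $z\in Z$, with the remaining entries equal to zero. Then $q(\bm s)\le n\,\tau^2(V)$. Let $N_z$ count the indices $i$ with $\nu(A_i)=z$. Some member of $\mathcal O(\bm s)$ differs from $(\nu(A_1),\dots,\nu(A_n))$ in at most
$\Delta:=\sum_{z\ne0}|N_z-\lfloor np_z\rfloor|$
positions, and $\E\Delta\le|Z|(\sqrt n+1)$. By the Cauchy--Schwarz inequality,
\[
\E\max_{\bm v\in\mathcal O(\bm s)}\ip{\bm v}{\Ph\bm u}\ge n\,\E[AV]-2M\sqrt{n\,\E\Delta}.
\]
The last term is $O(n^{3/4})$, uniformly in $\bm u$. Choose $n$ so that it is at most $n\xi/6$, set $\mathcal S:=Z^n$, and apply~\eqref{eq:rounded}.
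\end{proof}

\subsection{Proof of Proposition~\ref{prop:block}: Setup}\label{sec:block-proof}

Set $\xi:=\eps/(5\kappa)$. Take $n$ and $\mathcal S$ from Proposition~\ref{prop:list}, and put $L:=\sqrt n\max_{\bm s\in\mathcal S}\norm{\bm s}$. Write $t:=\delta(K)^{-1/2}$. We can make $t$ as small as we like by increasing $\delta_0$. The constants in the notation $O(t)$ depend only on $\eps$ and the law of $X$.

Let $\Pi$ be the projection onto $K$, and consider the function
\[
F_K(\bm x):=\norm{\Pi\bm x}^2=\max_{\bm u\in K}\big\{2\ip{\bm x}{\bm u}-\norm{\bm u}^2\big\}.
\]
It is convex and homogeneous of degree two, its gradient is $2\Pi\bm x$, and $\E F_K(\bm g)=\delta(K)$. Define the first-order remainder
\[
Q(\bm x,\bm y):=F_K(\bm x-\bm y)-F_K(\bm x)+2\ip{\Pi\bm x}{\bm y}.
\]
The function $Q$ is convex in $\bm y$. In the strongly concave problem that defines $F_K(\bm x-\bm y)$, compare the maximizer $\Pi(\bm x-\bm y)$ with the feasible point $\Pi\bm x$. This gives $Q(\bm x,\bm y)\ge\norm{\Pi(\bm x-\bm y)-\Pi\bm x}^2$. In other words,
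\begin{equation}\label{eq:selfbound}
\norm{\nabla_{\bm y}Q(\bm x,\bm y)}^2\le4\,Q(\bm x,\bm y).
\end{equation}

Let $K':=K\cap\nul\Ph$. Every vector $\Ph^\tp\bm v$ is orthogonal to $K'$, so $F_{K'}(\bm g)\le F_K(\bm g-t\Ph^\tp\bm v)$. With the abbreviations
\[
\bm u:=t\,\Pi\bm g\quad\text{and}\quad Q_{\bm v}:=Q(\bm g,\ t\Ph^\tp\bm v),
\]
this inequality reads
\begin{equation}\label{eq:drop}
F_K(\bm g)-F_{K'}(\bm g)\ge2\ip{\bm v}{\Ph\bm u}-Q_{\bm v}\quad\text{for every $\bm v\in\R^n$.}
\end{equation}
We will fix the entries of $\bm v$ in advance and allow only their order to depend on $\bm g$ and on the matrix.

\subsection{Step 1: Choosing the multipliers}

The vector $\bm u$ is a $t$-Lipschitz function of $\bm g$, and $\E\norm{\bm u}^2=1$. The Gaussian Poincar\'e inequality gives
\[
\E(\norm{\bm u}-1)^2=2(1-\E\norm{\bm u})\le2\Var\norm{\bm u}\le2t^2.
\]
For $\bm s\in\mathcal S$, the function $J_{\bm s}$ is $2L$-Lipschitz. Proposition~\ref{prop:list} therefore implies
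$\E\max_{\bm s\in\mathcal S}J_{\bm s}(\bm u)\ge n(\kappa^{-1}-\xi)-3Lt$.
Each variable $J_{\bm s}(\bm u)$ has standard deviation at most $2Lt$, so exchanging the maximum and the expectation costs at most $2Lt|\mathcal S|$. Hence there is a deterministic $\bm s\in\mathcal S$, depending on $K$, for which
\begin{equation}\label{eq:step1}
2\,\E\max_{\bm v\in\mathcal O}\ip{\bm v}{\Ph\bm u}-q(\bm s)\ge n(\kappa^{-1}-\xi)-O(t),
\quad\text{where }\mathcal O:=\mathcal O(\bm s).
\end{equation}

\subsection{Step 2: The remainder for a fixed order}

Fix $\bm v\in\mathcal O$. The entries of $-\Ph^\tp\bm v$ are independent and identically distributed, with variance proxy $q(\bm s)$. Apply Proposition~\ref{prop:convex} with $b^2=q(\bm s)+\xi$. Since $\mathcal S$ is finite, a single threshold $t_0$ serves for every choice of $\bm s$. The linear term in $Q_{\bm v}$ has mean zero, so
\begin{equation}\label{eq:step2}
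\E Q_{\bm v}\le(1+b^2t^2)\,\delta(K)-\delta(K)=q(\bm s)+\xi.
\end{equation}
The rows of $\Ph$ are exchangeable. Therefore $\overline Q:=\E[Q_{\bm v}\mid\bm g]$ is the same random variable for all $\bm v\in\mathcal O$.

\subsection{Step 3: Choosing the order}

We must show that a data-dependent order does not inflate the remainder. To have access to~\eqref{eq:poincare}, we base the choice on a bounded version of the matrix. For a level $B$, realize the entries as
\[
\Phi_{ij}=(1-\beta_{ij})\,\Phi'_{ij}+\beta_{ij}\,\Phi''_{ij}.
\]
Here $\Phi'_{ij}$ has the law of $X$ given $|X|\le B$, the variable $\Phi''_{ij}$ has the law of $X$ given $|X|>B$, and $\beta_{ij}$ is Bernoulli with mean $\Prob\{|X|>B\}$. All these variables are independent. (If $\Prob\{|X|>B\}=0$, simply take $\Ph'=\Ph$.)

The entries of $\bm R:=\Ph-(\Ph'-\E\Ph')$ are independent and centered, and their common variance $\zeta^2$ tends to zero as $B\to\infty$. Fix $B$ so that $4L\zeta\le\xi$. Let $\bm v_\star$ maximize $\ip{\bm v}{(\Ph'-\E\Ph')\bm u}$ over $\bm v\in\mathcal O$, with a fixed rule for ties. Then $\bm v_\star$ is a function of $(\bm g,\Ph')$. Since $\E\norm{\bm R\bm u}\le\zeta\sqrt n$,
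\begin{equation}\label{eq:step3a}
2\,\E\ip{\bm v_\star}{\Ph\bm u}
\ge2\,\E\max_{\bm v\in\mathcal O}\ip{\bm v}{\Ph\bm u}-4\norm{\bm s}\,\E\norm{\bm R\bm u}
\ge2\,\E\max_{\bm v\in\mathcal O}\ip{\bm v}{\Ph\bm u}-\xi.
\end{equation}

Now fix $\bm v\in\mathcal O$, and condition on $\mathcal G:=(\bm g,\bm\beta,\Ph'')$. The remainder $Q_{\bm v}$ is a convex, differentiable function of $\Ph'$. By~\eqref{eq:selfbound}, its gradient has squared norm at most $4t^2\norm{\bm s}^2Q_{\bm v}$. The bounds~\eqref{eq:poincare} and~\eqref{eq:step2} give
\[
\E\big(Q_{\bm v}-\E[Q_{\bm v}\mid\mathcal G]\big)^2\le16B^2t^2\norm{\bm s}^2\,\E Q_{\bm v}=O(t^2).
\]
Define $Q'_{\bm v}:=\E[Q_{\bm v}\mid\bm g,\Ph']$. By independence, the conditional expectation of $Q_{\bm v}-\E[Q_{\bm v}\mid\mathcal G]$ given $(\bm g,\Ph')$ is $Q'_{\bm v}-\overline Q$. Jensen's inequality yields $\E|Q'_{\bm v}-\overline Q|=O(t)$. The set $\mathcal O$ has at most $n!$ elements, so
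\begin{equation}\label{eq:step3b}
\E Q_{\bm v_\star}=\E Q'_{\bm v_\star}\le\E\overline Q+\sum_{\bm v\in\mathcal O}\E|Q'_{\bm v}-\overline Q|\le q(\bm s)+\xi+O(t).
\end{equation}

\subsection{Combining the bounds}

Put $D:=[\,2\ip{\bm v_\star}{\Ph\bm u}-Q_{\bm v_\star}]_+$. When $\delta_0$ is large enough, the estimates~\eqref{eq:step1}, \eqref{eq:step3a}, and~\eqref{eq:step3b} give
\[
\E D\ge n(\kappa^{-1}-\xi)-2\xi-O(t)\ge n(\kappa^{-1}-4\xi).
\]
Since $Q$ is nonnegative, we also have $\E D^2\le4\norm{\bm s}^2\,\E\norm{\Ph\bm u}^2\le4L^2$.

The left-hand side of~\eqref{eq:drop} is nonnegative, so it dominates $D$. Averaging over $\bm g$ alone, we find that $\delta(K)-\delta(K')\ge\E_{\bm g}D$. Choose $\lambda:=\xi/(2L^2)$. By Jensen's inequality and the bound $\e^{-x}\le1-x+x^2/2$ for $x\ge0$,
\[
\E\e^{-\lambda(\delta(K)-\delta(K'))}\le\E\e^{-\lambda D}\le1-\lambda(\E D-\xi)\le\e^{-\lambda n(\kappa^{-1}-5\xi)}.
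\]
Since $5\xi=\eps/\kappa$, this proves Proposition~\ref{prop:block}. \qed

\section{No convex cone is worse}\label{sec:upper}

We now prove Theorem~\ref{thm:main}(b). In this section, the constants $c$ and $C$ depend only on $\eps$ and the law of $X$, and they may change from line to line. We may assume that $K$ is closed and nonzero. We may also assume that $m$ exceeds a constant, because we are free to increase $C$.

\subsection{Step 1: Exact recovery}

\begin{proposition}[The null space misses the cone]\label{prop:exact}
Fix $\eps\in(0,1)$. If a closed convex cone $K$ satisfies $\kappa\cdot\delta(K)\le(1-\eps)m$, then
$\Prob\{K\cap\nul\Ph\ne\{\bm0\}\}\le C\e^{-cm}$.
\end{proposition}

\begin{proof}
Take $n$, $\delta_0$, and $\lambda$ from Proposition~\ref{prop:block}, with $\eps/4$ in place of $\eps$. Form $\ell:=\lfloor(1-\eps/4)m/n\rfloor$ disjoint blocks of $n$ rows. Let $K_j$ be the intersection of $K$ with the null spaces of the first $j$ blocks, and define
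\[
W_j:=\e^{\lambda\delta(K_j)}\,\ind\{\delta(K_j)\ge\delta_0\}.
\]
The cones decrease, and the $j$th block is independent of $K_{j-1}$. Proposition~\ref{prop:block} gives
$\E W_j\le\e^{-\lambda(1-\eps/4)n/\kappa}\,\E W_{j-1}$.
Since $(1-\eps/4)\ell n\ge(1-\eps/2)m-n$, we obtain
\[
\Prob\{\delta(K_\ell)\ge\delta_0\}\le\E W_\ell\le\exp\big(-\lambda(\eps m/2-n)/\kappa\big).
\]
Outside this event, $K_\ell$ is trivial or $w(K_\ell)\le\sqrt{\delta_0}$. At least $\eps m/4$ rows remain, and they are independent of $K_\ell$. Apply Fact~\ref{fact:small} to these rows.
\end{proof}

\subsection{Step 2: The nearly annihilated directions form a small set}

Proposition~\ref{prop:exact} holds in every ambient dimension. We can therefore extract stability from it by attaching extra coordinates to the cone.

Split $\Ph$ into a matrix $\Ph_2$ with $m_2:=\lfloor\eps m/4\rfloor$ rows and a matrix $\Ph_1$ with the other $m_1$ rows. Let $\Ps$ be an independent $m_1\times N$ matrix with the same entry distribution. By the law of large numbers, we can fix $N$ so large that $\Ps\Ps^\tp\succcurlyeq(N/4)\mathbf I$ with probability at least $1/2$. Put $\gamma:=\eps/20$. For $\bm z\in\R^d$, define the closed convex cone
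\[
K_{\bm z}:=\big\{(\bm u,\bm y)\in K\times\R^N:\sqrt N\,\norm{\bm y}\le\gamma\ip{\bm z}{\bm u}\big\}.
\]
A point of $K_{\bm z}$ in the unit ball has $\sqrt N\norm{\bm y}\le\gamma\norm{\Pi\bm z}$. Minkowski's inequality gives
$\delta(K_{\bm z})^{1/2}\le\delta(K)^{1/2}+\gamma\norm{\Pi\bm z}$.
Call $\bm z$ \emph{typical} if $\norm{\Pi\bm z}^2\le4\delta(K)$. For a typical vector,
\[
\kappa\cdot\delta(K_{\bm z})\le(1+2\gamma)^2(1-\eps)\,m\le(1-\eps/4)\,m_1.
\]
Thus Proposition~\ref{prop:exact} applies to the cone $K_{\bm z}$ and the matrix $[\Ph_1\ \ \Ps]$.

Consider the condition
\begin{equation}\label{eq:dominate}
\gamma\ip{\bm z}{\bm u}\le2\norm{\Ph_1\bm u}\quad\text{for all $\bm u\in K$.}
\end{equation}
Suppose that it fails at some $\bm u$ and that $\Ps\Ps^\tp\succcurlyeq(N/4)\mathbf I$. Then we can solve $\Ps\bm y=-\Ph_1\bm u$ with $\sqrt N\norm{\bm y}\le2\norm{\Ph_1\bm u}$. The pair $(\bm u,\bm y)$ is a nonzero point of $K_{\bm z}$ in the null space of $[\Ph_1\ \ \Ps]$. Since $\Ps$ is independent of $\Ph_1$, we deduce that~\eqref{eq:dominate} fails with probability at most $C\e^{-cm}$ for each typical $\bm z$.

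A standard Gaussian vector is typical with probability at least $3/4$. Fubini's theorem and Markov's inequality now show that, with probability at least $1-C\e^{-cm}$, the matrix $\Ph_1$ satisfies~\eqref{eq:dominate} for a set of vectors $\bm z$ with Gaussian measure at least $1/2$. For such a matrix and a number $b>0$, consider the cone
\[
K_{\rm bad}:=\{\bm u\in K:\norm{\Ph_1\bm u}\le b\sqrt m\,\norm{\bm u}\}.
\]
If this cone is nontrivial, then the supremum of $\ip{\bm g}{\bm u}$ over its unit vectors has a median at most $2b\sqrt m/\gamma$. The variance of this supremum is at most one, so
\begin{equation}\label{eq:bad}
w(K_{\rm bad})\le2b\sqrt m/\gamma+1.
\end{equation}

\subsection{Combining the bounds}

Choose the constant $b$ so that the right-hand side of~\eqref{eq:bad} is at most $c_X\sqrt{m_2}$ for all large $m$. The matrix $\Ph_2$ is independent of $K_{\rm bad}$, and Fact~\ref{fact:small} does not require convexity. Hence $\lambda_{\min}(\Ph_2;K_{\rm bad})\ge c_X\sqrt{m_2}$, except with probability $\e^{-c_Xm_2}$. Every other unit vector in $K$ has $\norm{\Ph_1\bm u}>b\sqrt m$. Altogether,
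\[
\lambda_{\min}(\Ph;K)\ge\min\{b\sqrt m,\ c_X\sqrt{m_2}\}\ge c\sqrt m
\]
with probability at least $1-C\e^{-cm}$. This proves Theorem~\ref{thm:main}(b). \qed

\section{Evaluating the oversampling factor}\label{sec:evaluate}

\subsection{The variance proxy sets the cost}

\begin{proposition}[Two-sided bound]\label{prop:two-sided}
Every variable $X$ that satisfies the conditions of Section~\ref{sec:model} has
$\max\{1,\ \sigma^2/4\}\le\kappa\le\sigma^2$.
\end{proposition}

\begin{proof}
In view of~\eqref{eq:tau-l2}, only the bound $\kappa\ge\sigma^2/4$ needs proof. Fix $0<\sigma'<\sigma$. The Legendre transform of $\Lambda$ satisfies $\Lambda^*(x)<x^2/(2\sigma'^2)$ at some $x\ne0$, since otherwise $\Lambda=\Lambda^{**}$ would be bounded by $\sigma'^2\theta^2/2$. Thus $\Lambda(\theta)\ge x\theta-x^2/(2\sigma'^2)$ for all $\theta$. Suppose that $\tau(V)\le1$. For any event $E$,
\[
\frac{\theta^2}2\ge\E[\Lambda(\theta V)\ind_E]\ge x\theta\,\E[V\ind_E]-\frac{x^2\,\Prob(E)}{2\sigma'^2}.
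\]
Select $\theta=x\,\E[V\ind_E]$, and let $\sigma'\uparrow\sigma$ to obtain $\sigma\,|\E[V\ind_E]|\le\sqrt{\Prob(E)}$. Now write a marginal as $A=\int_0^\infty(\ind\{A>r\}-\ind\{A<-r\})\,\mathrm dr$. The Cauchy--Schwarz inequality with weight $\e^r$ gives
\[
\sigma\,\tau_*(A)\le\int_0^\infty\sqrt{2\,\Prob\{|A|>r\}}\,\mathrm dr\le\sqrt{2\,(\E\e^{|A|}-1)}.
\]
Take $A=k^{-1/2}(X_1+\dots+X_k)$. By the central limit theorem and the uniform tail bound~\eqref{eq:marginal}, we have $\E\e^{|A|}\to\E\e^{|g|}<2.78$. So $\sigma\,\tau_*(A)\le2$ for large $k$.
\end{proof}

\begin{example}[The exponent of the eccentricity]\label{ex:eccentric}
Since $\alpha\le1$, we always have $\kappa\le\rho^2$. To see that the exponent cannot be lowered, let $U$ be uniform on $[-1,1]$, and set $X=RU$. The independent factor $R$ equals $B$ with probability $B^{-5}$, and otherwise it equals the positive constant that makes $\E X^2=1$. As $B\to\infty$, we have $\E X^4\to9/5$, while $\E\e^X\to\infty$. Thus $\alpha\ge3^{-1/2}$ for large $B$, and $\sigma\to\infty$. These bounded, symmetric distributions have arbitrarily large eccentricity, and they satisfy $\kappa\ge\rho^2/12$.
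\end{example}

\subsection{Distributions that are never worse than Gaussian}

\begin{proposition}[When the oversampling factor is one]\label{prop:one}
Under the conditions of Section~\ref{sec:model}, $\kappa=1$ if and only if
\begin{equation}\label{eq:criterion}
\E\Lambda(\theta A)\le\theta^2/2\quad\text{for every $\theta\in\R$ and every marginal $A$.}
\end{equation}
In particular, $\kappa=1$ when $\sigma=1$, whereas $\kappa>1$ when $\E X^3\ne0$ or $\E X^4>3$.
\end{proposition}

\begin{proof}
The condition~\eqref{eq:criterion} says that $\tau(A)\le1$, which gives $\tau_*(A)=1$ by~\eqref{eq:tau-l2}. Conversely, suppose that $\tau_*(A)=1$. Choose $V_j$ with $\tau(V_j)\le1$ and $\E[AV_j]\to1$. Then $\norm{A-V_j}_2^2\le2-2\,\E[AV_j]\to0$, and Fatou's lemma yields~\eqref{eq:criterion}.

The function $\Lambda$ is smooth and has at most quadratic growth, so it differs from its fourth-order Taylor polynomial by $O(|\theta|^5)$ on the whole line. For the marginal $A=X$, it follows that
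\[
\E\Lambda(\theta X)=\frac{\theta^2}2+\frac{(\E X^3)^2}6\,\theta^3+\frac{(\E X^4-3)\,\E X^4}{24}\,\theta^4+O(|\theta|^5).
\]
Either of the two moment conditions violates~\eqref{eq:criterion} for small $\theta>0$.
\end{proof}

\subsection{Examples}

\begin{example}[Sparse signs]\label{ex:signs}
Let $X$ take each of the values $\pm p^{-1/2}$ with probability $p/2$, and let it vanish otherwise. Then
\[
\kappa=\sigma^2=\sup_{t>0}\ \frac{2\log(1-p+p\cosh t)}{p\,t^2}.
\]
Indeed, take $A=X$ and suppose that $\tau(V)\le1$. Put $\bar v:=\E[\,|V|\mid X\ne0]$. Since $\Lambda$ is even, Jensen's inequality gives $p\Lambda(\theta\bar v)\le\theta^2/2$ for all $\theta$. Hence $\E[XV]\le\sqrt p\,\bar v\le1/\sigma$, which proves that $\kappa\ge\sigma^2$.

When $p\ge1/3$, the even moments satisfy $\E X^{2j}=p^{1-j}\le(2j-1)!!$, so $\sigma=1$. This moment comparison is due to Achlioptas~\cite{Ach03}. When $p<1/3$, the fourth moment exceeds three. Thus $\kappa=1$ if and only if $p\ge1/3$. Numerically, $\kappa\approx1.7$ at $p=0.1$, and $\kappa\approx9.4$ at $p=0.01$.
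\end{example}

\begin{example}[Sparse Gaussian entries]
Let $X$ be centered normal with variance $1/p$ with probability $p$, and let it vanish otherwise. Then $\Lambda(\theta)=\log(1-p+p\,\e^{\theta^2/(2p)})$. The ratio $2\Lambda(\theta)/\theta^2$ is at most $1/p$, and it tends to this value as $|\theta|\to\infty$. Fatou's lemma gives $\tau^2(V)=\norm{V}_2^2/p$ for every $V$, so $\kappa=1/p$. In contrast with signs, any amount of sparsification has a cost in the worst case.
\end{example}

\begin{example}[The oversampling factor can differ from the variance proxy]
There are distributions with $\kappa=1<\sigma$. Fix $B$ in Example~\ref{ex:eccentric} so large that $\E X^4<3$ and $\sigma>1$. For $r\in[0,1]$, let $X^{(r)}$ have that law with probability $r$ and the law of $\sqrt3\,U$ otherwise. Write $\Lambda_r$ for its cumulant generating function. The set of $r$ for which $X^{(r)}$ has variance proxy one is closed, and it contains $0$ but not $1$. Let $r_0$ be its largest element. Consider
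\[
H(r,\theta):=\theta^{-4}\big(\theta^2/6-\E\Lambda_r(\theta U)\big).
\]
This function extends continuously to $[0,1]\times[0,\infty)$, with $H(r,0)=(3-\E(X^{(r)})^4)/120>0$. It is positive at $r=r_0$, because $\Lambda_{r_0}(\theta)\le\theta^2/2$ with strict inequality for small $\theta\ne0$. It is also positive for all $r$ when $\theta>3B$, because $\Lambda_r(\theta)\le B|\theta|$. By compactness, there is an $r>r_0$ for which $H(r,\cdot)$ is positive everywhere.

Sums of independent symmetric unimodal variables are symmetric and unimodal, and such laws are scale mixtures of $U$; see~\cite[Chap.~1]{DJ88}. So each marginal of $X^{(r)}$ has the law of $R'U$, where $R'$ is independent of $U$ and $\E R'^2=3$. Conditioning on $R'$, we find that $\E\Lambda_r(\theta A)\le\theta^2\,\E R'^2/6=\theta^2/2$. Proposition~\ref{prop:one} gives $\kappa=1$, while $r>r_0$ forces $\sigma>1$.
\end{example}

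\begin{remark}[Convexity is essential]
Unlike Fact~\ref{fact:small}, Theorem~\ref{thm:main}(b) does not extend to nonconvex cones with $w^2(K)$ in place of $\delta(K)$. Take sparse signs with $p=1/3$, so that $\kappa=1$. Let $K$ be the union of the coordinate axes in dimension $d=\lceil m(3/2)^m\rceil$. Then $w^2(K)\le2\log(2d)\le0.82\,m$ for large $m$. Nevertheless, $\Ph$ has a zero column with probability at least $1-\e^{-m}$.
\end{remark}

\begin{thebibliography}{BBSSC15}

\bibitem[Ach03]{Ach03} D.~Achlioptas. Database-friendly random projections: Johnson--Lindenstrauss with binary coins. \emph{J. Comput. System Sci.}, 66(4):671--687, 2003.

\bibitem[ALMT14]{ALMT14} D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp. Living on the edge: Phase transitions in convex programs with random data. \emph{Inform. Inference}, 3(3):224--294, 2014.

\bibitem[BBSSC15]{BBSSC15} M.~Bogdan, E.~van den Berg, C.~Sabatti, W.~Su, and E.~J. Cand\`es. SLOPE---adaptive variable selection via convex optimization. \emph{Ann. Appl. Stat.}, 9(3):1103--1140, 2015.

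\bibitem[BLM13]{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.

\bibitem[BLM15]{BLM15} M.~Bayati, M.~Lelarge, and A.~Montanari. Universality in polytope phase transitions and message passing algorithms. \emph{Ann. Appl. Probab.}, 25(2):753--822, 2015.

\bibitem[BSS12]{BSS12} J.~Batson, D.~A. Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41(6):1704--1721, 2012.

\bibitem[CR13]{CR13} E.~J. Cand\`es and B.~Recht. Simple bounds for recovering low-complexity models. \emph{Math. Program.}, 141:577--589, 2013.

\bibitem[CRPW12]{CRPW12} V.~Chandrasekaran, B.~Recht, P.~A. Parrilo, and A.~S. Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.}, 12(6):805--849, 2012.

\bibitem[DFM92]{DFM92} M.~E. Dyer, Z.~F\"uredi, and C.~McDiarmid. Volumes spanned by random points in the hypercube. \emph{Random Structures Algorithms}, 3(1):91--106, 1992.

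\bibitem[DJ88]{DJ88} S.~Dharmadhikari and K.~Joag-Dev. \emph{Unimodality, Convexity, and Applications}. Academic Press, 1988.

\bibitem[DP26]{DP26} D.~Davis and S.~Power. The sharp one-dimensional convex sub-Gaussian comparison constant. arXiv:2604.03170, 2026.

\bibitem[FXZT26]{FXZT26} S.~Fu, H.~Xu, Q.~Zhang, and D.~Tao. Restricted eigenvalues beyond Gaussian width: Threshold occupancy under heavy tails. arXiv:2609.03504, 2026.

\bibitem[Gor88]{Gor88} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, pages 84--106. Springer, 1988.

\bibitem[Gro11]{Gro11} D.~Gross. Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inform. Theory}, 57(3):1548--1566, 2011.

\bibitem[JLPY22]{JLPY22} H.~Jeong, X.~Li, Y.~Plan, and \"O.~Y{\i}lmaz. Sub-Gaussian matrices on sets: Optimal tail dependence and applications. \emph{Comm. Pure Appl. Math.}, 75(8):1713--1754, 2022.

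\bibitem[LM14]{LM14} G.~Lecu\'e and S.~Mendelson. Necessary moment conditions for exact reconstruction via basis pursuit. arXiv:1404.3116, 2014.

\bibitem[LMPV17]{LMPV17} C.~Liaw, A.~Mehrabian, Y.~Plan, and R.~Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2169, pages 277--299. Springer, 2017.

\bibitem[MOA11]{MOA11} A.~W. Marshall, I.~Olkin, and B.~C. Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}. Springer, 2nd edition, 2011.

\bibitem[MPT07]{MPT07} S.~Mendelson, A.~Pajor, and N.~Tomczak-Jaegermann. Reconstruction and subgaussian operators in asymptotic geometric analysis. \emph{Geom. Funct. Anal.}, 17(4):1248--1282, 2007.

\bibitem[OT18]{OT18} S.~Oymak and J.~A. Tropp. Universality laws for randomized dimension reduction, with applications. \emph{Inform. Inference}, 7(3):337--446, 2018.

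\bibitem[Roc70]{Roc70} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton Univ. Press, 1970.

\bibitem[SC16]{SC16} W.~Su and E.~J. Cand\`es. SLOPE is adaptive to unknown sparsity and asymptotically minimax. \emph{Ann. Statist.}, 44(3):1038--1068, 2016.

\bibitem[SS07]{SS07} M.~Shaked and J.~G. Shanthikumar. \emph{Stochastic Orders}. Springer, 2007.

\bibitem[SV13]{SV13} N.~Srivastava and R.~Vershynin. Covariance estimation for distributions with $2+\eps$ moments. \emph{Ann. Probab.}, 41(5):3081--3111, 2013.

\bibitem[Tro15]{Tro15} J.~A. Tropp. Convex recovery of a structured signal from independent random linear measurements. In \emph{Sampling Theory, a Renaissance}, pages 67--101. Birkh\"auser, 2015. arXiv:1405.1102.

\bibitem[vH25]{vH25} R.~van Handel. On the subgaussian comparison theorem. Preprint, 2025.

\bibitem[Zha26a]{Zhang26} Y.~Zhang. Sharp one-dimensional sub-Gaussian comparison in convex order. arXiv:2604.26819, 2026.

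\bibitem[Zha26b]{Zhao26} J.~Zhao. Small-ball marginals do not control restricted eigenvalues by Euclidean Gaussian width. arXiv:2609.11795, 2026.

\end{thebibliography}
\end{document}
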